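# What Is a Chunk Worth? A Longest-Run Law for Offline Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Chunk-guided offline reinforcement learning (RL) trains a single-step critic from records that contain many consecutive actions but only a few states. We ask how much such records can help any learner that wants the optimal reactive policy. Under $Q^*$-realizability and all-policy coverage $C$, the answer depends on one number: the length $w$ of the longest run of transitions whose states are all recorded. For fixed horizon $H$ and accuracy, the minimax sample complexity is $\Theta(C^K)$, where $K$ is the least integer with $\sum_{i=1}^K\min(i,w)\ge H$. Further actions, rewards, isolated states and separate runs leave $K$ unchanged. In particular, the tuples of Chunk-Guided Q-Learning, at any chunk length of three or more, have the same exponent $H$ as single transitions. This remains true if the exact chunk critic is given for free. Keeping the states inside a chunk lowers the exponent to $\lceil H/w+(w-1)/2\rceil$, until it saturates near $\sqrt{2H}$.

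## 1 Introduction

Each Bellman backup in offline RL moves value information by one step and can magnify the errors already present. Action chunking shortens this chain by backing up $h$ steps at once, but it evaluates open-loop behavior (Li et al., 2025a). Chunk-Guided Q-Learning (CGQ; Song et al., 2026) aims for both a short chain and a reactive policy, by pulling a single-step critic toward a chunked one.

Every loss in CGQ is an average over tuples

$$
(s_t,\ a_t,\dots,a_{t+h-1},\ r_t,\dots,r_{t+h-1},\ s_{t+1},\ s_{t+h}).
$$

Such a tuple has all the actions and rewards of a chunk, but only three of its states. Song et al. compare several ways of combining its short and long backups. This suggests a question about the tuple itself:

> *Which states must a chunk contain for it to make the optimal reactive policy easier to learn?*

We answer this in the minimax sense. The states must be consecutive, and only the longest consecutive run counts. We make three contributions:

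- We prove a lower bound for every pattern of recorded states. It holds even when the learner sees all actions and rewards of each episode.
- We give an algorithm that attains the same exponent of $C$ from a single run per record.
- We deduce that adding action chunks to single transitions does not improve the worst-case exponent, and we compute exactly what the omitted states are worth.

## 2 Preliminaries

**Problem setting.** We consider episodic MDPs with horizon $H\ge2$ and finite state and action spaces. Each state includes its time index, and $[H]=\{1,\dots,H\}$. Rewards are nonnegative, may be correlated with the next state, and sum to at most one per episode. The regret of a policy is the optimal expected return minus its own. We write $\mu_t^\pi$ for the law of $s_t$ under $\pi$.

**Realizability and coverage.** The learner is given a finite class $\mathcal F$ of $[0,1]$-valued functions containing $Q^*$. For $f\in\mathcal F$, let $V_f(s)=\max_a f(s,a)$, with $V_f=0$ at time $H+1$. Let $\pi_f$ be the greedy policy under a fixed tie-breaking rule.

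Data come from a known Markov behavior policy $\pi_{\mathcal D}$ with state laws $\mu_t$. We assume

$$
\pi_{\mathcal D}(a\mid s)\ge 1/A,\qquad \mu_t^\pi(s)\le C\mu_t(s)\qquad\text{for all }t,s,a,\pi. \tag{1}
$$

Unless stated otherwise, $A=C$. We do not assume Bellman completeness.

**Records and formats.** A *mask* is a set $O\subseteq[H]$. The *record* of an episode under $O$ consists of all its actions and rewards, together with the states $s_t$ for $t\in O$. A *format* is a family of masks. It has **run length** $w$ if

- no mask contains $w+2$ consecutive times, and
- every window $\{t,\dots,t+w\}\cap[H]$ lies in some mask.

For example, CGQ's masks $\{t,t+1,t+h\}\cap[H]$ form a format of run length one when $h\ge3$.

**Sample complexity.** The learner chooses $n$ masks from the format in advance. For each it receives the record of an independent episode. Let $n^*$ be the least $n$ for which some learner has expected regret at most $\varepsilon$ on every instance satisfying (1) with $|\mathcal F|\le F$. The number of states is unrestricted.

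## 3 Motivation: Trade-offs in Chunked Records

This section gives intuition. The proofs are in Appendix A.

### 3.1 Recorded States Reduce the Number of Bootstraps

If a record shows $k$ consecutive transitions, the learner can check whether the logged actions agree with a reactive policy. Agreement may be as rare as $C^{-k}$. Each bootstrap between chunks can magnify errors by another factor $C$. A chunk of length $k$ preceded by $j$ other chunks therefore costs about $C^{j+k}$ samples.

With a budget of $C^K$, the first chunk can have length $K$, the second $K-1$, and so on. Capping each length at $w\geq 1$ leads to

$$
K(H,w)=\min\Big\{K:\ \sum_{i=1}^{K}\min(i,w)\ge H\Big\}. \tag{2}
$$

Explicitly,

$$
K(H,w)=
\begin{cases}
\big\lceil H/w+(w-1)/2\big\rceil, & w(w+1)/2\le H,\\[2pt]
\big\lceil(\sqrt{8H+1}-1)/2\big\rceil, & \text{otherwise.}
\end{cases}
$$

### 3.2 One Missing State Can Erase a Chunk

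Suppose each state displays a fresh random key, and the right action is the one that matches it. If the state is missing, the logged action does not reveal whether it was right. The learner then sees only the transition averaged over actions. The wrong actions can be designed so that this average cancels the evidence supplied by the right one.

The difficulty is coverage. A policy can also take the wrong actions, and it must not gain access to poorly covered states by doing so.

**Implication.** A lower bound must make one missing state erase the evidence gathered by the preceding run, while keeping every policy covered. Our construction does both.

## 4 The State-Chunk Tournament

Our algorithm selects a single-step critic from $\mathcal F$ by testing candidates in pairs on chunks whose states are recorded. It combines the pairwise aggregation of Xie and Jiang (2021) with importance-weighted multi-step returns (Precup et al., 2000).

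### 4.1 Implementation

**Chunks.** Divide $[H]$ into consecutive chunks of lengths $h_0,\dots,h_{L-1}$. Let $j(t)$ be the index of the chunk containing $t$, and let $t^+$ be the first time after that chunk. Set

$$
\alpha=\frac{\varepsilon}{4H},\qquad \eta=\frac{\alpha}{9H},\qquad \xi_t=\frac{\alpha\eta^2}{10\,C^{j(t)}}.
$$

**Cells.** For an ordered pair $(f,f')$, group the states at each time by two quantities:

- the integer $\lfloor (V_{f'}(s)-V_f(s))/\eta\rfloor$;
- whether $V_{f'}(s)-f'(s,\pi_f(s))>\alpha$.

This gives at most $5/\eta$ *cells* per time.

**Tests.** For a record showing the states from $t$ to $\min(t^+,H)$, define

$$
e_f=\sum_{u=t}^{t^+-1}r_u+V_f(s_{t^+})-V_f(s_t),\qquad
W^\pi=\prod_{u=t}^{t^+-1}\frac{\mathbb 1[a_u=\pi(s_u)]}{\pi_{\mathcal D}(a_u\mid s_u)}.
$$

For each cell $B$, let

$$
Y^+=\mathbb 1_B(s_t)\,W^{\pi_{f'}}(e_f-\eta),\qquad
Y^-=\mathbb 1_B(s_t)\,W^{\pi_f}(-e_f-\eta).
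$$

The first statistic detects that the opponent's policy earns more than $f$ allows. The second detects that $f$'s own policy earns less than $f$ promises.

> **Algorithm 1: State-Chunk Tournament**
>
> 1. For each $t$, collect $m$ independent records showing the states from $t$ to $\min(t^+,H)$.
> 2. Accept $f$ if, for all $f'$, $t$ and $B$, the empirical means of $Y^+$ and $Y^-$ are at most $\xi_t$.
> 3. Return $\pi_f$ for any accepted $f$, or an arbitrary policy if none is accepted.

### 4.2 Theoretical Analysis

The upper bound allows $A$ and $C$ to differ.

**Theorem 4.1 (Learning from runs).** *Assume (1), let $\varepsilon\in(0,1)$, and put $N=\max_j C^jA^{h_j}$. Algorithm 1 has expected regret at most $\varepsilon$ with*

$$
O\big(N H^8\varepsilon^{-4}\log(FH/\varepsilon)\big)
$$

*records in total.*

Our main result is that nothing outside the longest run can improve on this.

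**Theorem 4.2 (A missing state ends the run).** *Let $C\ge256H^3$ be an integer, and let $w\ge1$. Consider any learner that receives $n$ records whose masks contain no $w+2$ consecutive times. If*

$$
n\le\frac1{4H}\Big(\frac{C}{64H^2}\Big)^{K(H,w)},
$$

*then its expected regret is at least $1/80$ on some instance satisfying (1) with $A=C$. The instance has $|\mathcal F|=2$, $C$ actions and uniform behavior. For $w=0$, the conclusion holds for every $n$.*

Together, the two theorems determine the exponent.

**Corollary 4.3 (Longest-run law).** *Let $C\ge256H^3$ be an integer, $F\ge2$ and $0<\varepsilon\le1/100$. Every format of run length $w\ge1$ satisfies*

$$
\frac1{4H}\Big(\frac{C}{64H^2}\Big)^{K(H,w)}
\le n^*\le
O\big(C^{K(H,w)}H^8\varepsilon^{-4}\log(FH/\varepsilon)\big).
$$

*For run length zero, $n^*=\infty$.*

For fixed $H,\varepsilon,F$, this gives $n^*=\Theta(C^{K(H,w)})$. The horizon may also grow. With $\varepsilon$ and $F$ fixed, $\log n^*\asymp K\log C$ throughout the stated range, and $\log n^*\sim K\log C$ when $\log C/\log H\to\infty$.

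## 5 Consequences

### 5.1 Results

Table 1 applies the law to several formats. Its last column uses an episode length and a chunk length from CGQ's experiments. The entries are worst-case exponents and do not predict benchmark performance.

| Recorded states | Run length | Exponent of $C$ | $H=1000,\ h=20$ |
|---|---|---|---|
| $s_t,s_{t+h}$, with $h\ge2$ (action chunks) | $0$ | not learnable | $\infty$ |
| $s_t,s_{t+1}$ (single transitions) | $1$ | $H$ | $1000$ |
| $s_t,s_{t+1},s_{t+h}$, with $h\ge3$ (CGQ) | $1$ | $H$ | $1000$ |
| All except every third state, at any phase | $1$ | $H$ | $1000$ |
| $s_t,s_{t+1},\dots,s_{t+h}$ | $h$ | $K(H,h)$ | $60$ |
| All states | $H$ | $K(H,H)$ | $45$ |

*Table 1: Minimax exponents for learning the optimal reactive policy.*

### 5.2 Q&As

**Q: Would a perfect guide help?**

Not in the worst case. Divide the episode into chunks, the last of length at least two. In our hard instances, the optimal open-loop chunk critic $Q_c^*$ is the constant $1/C$ (Lemma A.4). Giving it to the learner changes nothing.

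**Q: What, then, are action chunks good for?**

They make the best *open-loop* policy easier to learn. Suppose behavior is uniform on $C$ actions, $h$ divides $H$, and a finite class contains $Q_c^*$. Treating chunks as actions gives an MDP with horizon $H/h$ that satisfies (1) with $A=C^h$. Theorem 4.1, with all lengths equal to one, gives exponent $H/h+h-1$ for that problem. Theorem 4.2 shows that this saving need not transfer to the reactive problem.

**Q: Can the learner recover the missing states from overlapping tuples?**

Yes, if it has the underlying episodes and links their tuples together. It is then in the last row of Table 1. The lower bound concerns the information in the tuples themselves. As the fourth row shows, they need not come from separate episodes: laying CGQ tuples end to end still gives run length one.

**Q: Should all chunks have the same length?**

In Theorem 4.1, equal lengths give at best an exponent of about $2\sqrt H$. Decreasing lengths give about $\sqrt{2H}$, which Theorem 4.2 shows is optimal. Later chunks must be shorter because their errors pass through more bootstraps.

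## 6 Related Work

**Offline RL under realizability.** Xie and Jiang (2021) introduced the pairwise tournament and proved polynomial guarantees under a coverage condition stronger than (1). Foster et al. (2022) showed that ordinary coverage does not suffice for single-transition data, even when policies generate the data. Jia et al. (2024) characterized policy evaluation through an aggregated model. They also proved lower bounds for trajectory data, assuming coverage of the evaluated policy.

We borrow the hidden random partition of states from the latter two papers, and the analysis through aggregated occupancies from Jia et al. Our setting is policy optimization with all policies covered, and we obtain matching exponents for partially recorded episodes. The new ingredient is the design of the wrong actions, which cancel evidence at a missing state while preserving coverage.

Liu et al. (2026) prove trajectory lower bounds for optimization under partial coverage. Tkachuk et al. (2024) obtain polynomial guarantees from trajectories when every policy's value is linearly realizable. Neither result covers our assumptions.

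**Action chunking and multi-step returns.** Li et al. (2025b) analyze the bias of chunked critics when logged actions depend on intermediate states. Our hard instances have uniform behavior, so that bias is absent. Song et al. (2026) analyze guidance in a model with additive backup noise, which does not address the information in the data.

Cutting a return at a non-greedy action goes back to Watkins (1989), and Xu et al. (2026) develop a recent version for long horizons. Such methods inspect the states inside a backup. Our results quantify what that access is worth.

## 7 Closing Remarks

Under realizability and coverage, the worst-case value of a chunk is set by its longest run of recorded states. Action chunks, including those used by CGQ at lengths of three or more, leave the single-step exponent unchanged. Chunks that retain their states reduce it without restricting the policy to open-loop control.

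The results have limits. They are finite-horizon and worst-case, and they do not rule out gains from chunk guidance on tasks that need little feedback. The algorithm uses known behavior probabilities and compares all pairs of candidates. The lower bound requires $C\ge256H^3$ and loses a factor $64H^2$ in its base, so it does not settle the case of constant coverage.

## A Proofs

### A.1 Proof of Theorem 4.1

Let $P_t^\pi$ be the transition kernel of $\pi$ from time $t$ to time $t^+$, and define

$$
\mathcal T_t^\pi V(s)=\mathbb E^\pi\Big[\sum_{u=t}^{t^+-1}r_u+V(s_{t^+})\ \Big|\ s_t=s\Big].
$$

Write $\pi^*=\pi_{Q^*}$, and write $\nu[V]$ for the mean of $V$ under $\nu$. Take

$$
\iota=\log\frac{40F^2H}{\eta\varepsilon},\qquad m=\Big\lceil\frac{90N\iota}{\alpha\eta^3}\Big\rceil.
$$

The total number of records, $Hm$, has the claimed order.

**Lemma A.1.** *With probability at least $1-\varepsilon/2$, the function $Q^*$ is accepted, and every accepted $f$ has the following property. For each $t$ and each cell $B$ of the pair $(f,Q^*)$,*

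$$
\mu_t\big[\mathbb 1_B(\mathcal T_t^{\pi^*}V_f-V_f)\big]\le2\eta\mu_t(B)+2\xi_t,
\qquad
\mu_t\big[\mathbb 1_B(V_f-\mathcal T_t^{\pi_f}V_f)\big]\le2\eta\mu_t(B)+2\xi_t.
$$

*Proof.* Importance weighting gives

$$
\mathbb E[\mathbb 1_BW^\pi]=\mu_t(B),\qquad
\mathbb E[\mathbb 1_BW^\pi e_f]=\mu_t[\mathbb 1_B(\mathcal T_t^\pi V_f-V_f)].
$$

Each weight is at most $\bar W=N/C^{j(t)}$. Hence each statistic satisfies $|Y|\le3\bar W$ and $\mathbb EY^2\le9\bar W\mu_t(B)$. By Bernstein's inequality, with probability at least $1-2e^{-\iota}$, its empirical mean $\widehat Y$ satisfies

$$
|\widehat Y-\mathbb EY|
\le\sqrt{\frac{18\bar W\mu_t(B)\iota}{m}}+\frac{4\bar W\iota}{m}
\le\eta\mu_t(B)+\frac{9\bar W\iota}{\eta m}
\le\eta\mu_t(B)+\xi_t.
$$

There are at most $10F^2H/\eta$ statistics, so all these bounds hold with probability at least $1-\varepsilon/2$.

We have $\mathcal T_t^\pi V^*\le V^*$, with equality for $\pi^*$. Thus, for $f=Q^*$, both statistics have mean at most $-\eta\mu_t(B)$, and $Q^*$ is accepted. For any accepted $f$, we get $\mathbb EY^\pm\le\eta\mu_t(B)+2\xi_t$. Taking $f'=Q^*$ gives the two inequalities. ∎

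Work on this event, and fix an accepted $f$ and the cells of $(f,Q^*)$. Call a probability law at time $t$ *admissible* if its density with respect to $\mu_t$ is constant on cells and at most $C^{j(t)}/\alpha$.

**Lemma A.2.** *Every admissible $\nu$ at time $t$ satisfies $\nu[V^*-\mathcal T_t^{\pi_f}V^*]<\alpha$.*

*Proof.* Summing Lemma A.1 over cells, the mean under $\nu$ of either residual is at most

$$
2\eta+\frac5\eta\cdot2\xi_t\cdot\frac{C^{j(t)}}\alpha=3\eta.
$$

We show by backward induction on $j(t)$ that

$$
\nu[V^*-V_f]\le4\eta(L-j(t)),\qquad
\nu[V_f-\mathcal T_t^{\pi_f}V^*]\le4\eta(L-j(t)). \tag{3}
$$

The induction uses the identities

$$
\begin{aligned}
V^*-V_f&=(\mathcal T_t^{\pi^*}V_f-V_f)+P_t^{\pi^*}(V^*-V_f),\\
V_f-\mathcal T_t^{\pi_f}V^*&=(V_f-\mathcal T_t^{\pi_f}V_f)+P_t^{\pi_f}(V_f-V^*).
\end{aligned}
$$

In the final chunk, the last terms vanish and (3) follows.

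Otherwise, take $\pi\in\{\pi^*,\pi_f\}$. Following $\pi_{\mathcal D}$ before $t$ and $\pi$ afterwards is a policy, so (1) gives $\mu_tP_t^\pi\le C\mu_{t^+}$. Let $\nu'$ have the same cell masses as $\nu P_t^\pi$ and a density with respect to $\mu_{t^+}$ that is constant on cells. Then $\nu'$ is admissible at time $t^+$.

Within a cell, $V^*-V_f$ varies by at most $\eta$. Replacing $\nu P_t^\pi$ by $\nu'$ therefore changes its mean by at most $\eta$. Now apply the induction hypothesis to $\nu'$. For the second identity, also use $V_f-V^*\le V_f-\mathcal T_{t^+}^{\pi_f}V^*$. This proves (3).

Adding the two inequalities gives the bound $8\eta H<\alpha$. ∎

*Proof of Theorem 4.1.* Let $\Delta(s)=V^*(s)-Q^*(s,\pi_f(s))\in[0,1]$. By telescoping, the regret is $\sum_t\mu_t^{\pi_f}[\Delta]$, and

$$
(V^*-\mathcal T_t^{\pi_f}V^*)(s)
=\mathbb E^{\pi_f}\Big[\sum_{u=t}^{t^+-1}\Delta(s_u)\ \Big|\ s_t=s\Big]\ge\Delta(s).
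$$

The law $\mu_1$ is admissible, so the first chunk contributes less than $\alpha$ to the regret.

For $t$ in a later chunk, the set $S=\{\Delta>\alpha\}$ is a union of cells. If $\mu_t(S)\ge\alpha/C$, then $\mu_t(\cdot\mid S)$ is admissible, which contradicts Lemma A.2. Hence $\mu_t^{\pi_f}(S)\le C\mu_t(S)<\alpha$, and $\mu_t^{\pi_f}[\Delta]\le2\alpha$.

The regret is therefore at most $2H\alpha=\varepsilon/2$. The failure event adds at most $\varepsilon/2$ in expectation. ∎

### A.2 Proof of Theorem 4.2

We construct two latent models, indexed by $\sigma\in\{+1,-1\}$. In each, a *lock state* carries a hidden deadline. The optimal values do not depend on that deadline, and the records almost never reveal $\sigma$. We first treat $w\ge1$ and write $K=K(H,w)$.

**Schedule.** For $0\le\ell\le K-1$, set

$$
k_\ell=\min(w,K-1-\ell),\qquad t_0=1,\qquad t_{\ell+1}=t_\ell+k_\ell.
$$

By the minimality of $K$, we have $T:=t_{K-1}=t_K\le H$. For $t\le T$, define

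$$
\ell(t)=\min\{\ell:t\le t_\ell\},\qquad D(t)=t_{\ell(t)+1}.
$$

Then $D$ is nondecreasing and $D(t)-t\ge k_{\ell(t)}$.

**Constants.** Put

$$
\lambda=\frac{64H^2}{C}\le\frac1{4H},\qquad
\rho=\frac{16H}{C}\le\frac1{64},\qquad
q=\frac1{4H},\qquad
g_t=2(1-q)^{H-t}-1.
$$

We have $g_t\in[1/2,1]$ and $g_t=(1-q)g_{t+1}-q$.

**Deadline laws.** For $t\le D\le H$, let $G_{t,D}$ be the law on $\{t,\dots,D\}$ whose hazard is $\theta_u=q/(g_u+q)$ at each $u<D$, and one at $D$. Let $U_t$ be the law of a pair $(x,d)$, where $x$ is a uniform sign and $d\sim G_{t,D(t)}$ independently.

**Lemma A.3.** *Every point of $\{t,\dots,D\}$ has $G_{t,D}$-mass at least $1/(8H)$. If $D>t$, then $G_{t,D}$ conditioned on $d>t$ is $G_{t+1,D}$. Moreover, let $b_t(t)=g_t$ and $b_t(d)=-q$ for $d>t$. Then*

$$
G_{t,D}[b_t]=g_t\,\mathbb 1[D=t].
$$

*Proof.* For $u<H$, we have $1/2\le g_u+q\le1$, so $q\le\theta_u\le2q$. Every atom is thus at least $q(1-2qH)=1/(8H)$. The conditioning claim follows from the definition by hazards. The last claim follows from $\theta_tg_t=(1-\theta_t)q$. ∎

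**States.** The latent state $z_t$ is one of the following:

- a reservoir $R$;
- an outcome $\oplus$ or $\ominus$;
- for $t\le T$, a lock state $(x,d)$, with $x=\pm1$ and $t\le d\le D(t)$.

A lock state is *due* if $d=t$ and *live* otherwise. The *label* of a lock state is its sign $x$. Every other latent state is its own label.

Every state also displays a fresh uniform key in $[C]$. An action is a *hit* if it equals the key, and a *miss* otherwise. Behavior is uniform. The only reward is $r_H=\mathbb 1[z_{H+1}=\oplus]$. Initially, $z_1=R$ with probability $1/2$. Otherwise $z_1=(+1,d)$, with $d\sim G_{1,D(1)}$.

**Outcomes.** From $\oplus$, a hit leads to $\oplus$ and a miss to $\ominus$. From $\ominus$, every action leads to $\oplus$ with probability $1/C$, and to $\ominus$ otherwise. Their optimal values at time $t$ are $1$ and

$$
v_t=1-(1-1/C)^{H+1-t}\le H/C\le 1/1024.
$$

For $y\in[v_{t+1},1]$, let $\Lambda_t(y)$ be the law on the two outcomes at time $t+1$ whose mean optimal value is $y$.

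**Reservoir.** Its transitions ignore the action, so we specify them by unconditional probability mass. At each time $2\le t\le T$, it sends mass $\lambda^{\ell(t)}$ to $U_t$. At each time $2\le t\le H$, it sends mass $1/(16H)$ to each outcome. These masses total at most $3/8$, and the rest stays in $R$. At step $H$, the reservoir moves like $\ominus$.

**Locks.** From $(x,d)$ at time $t$, a hit has kernel

$$
P_t^{\rm hit}=
\begin{cases}
\Lambda_t(\tfrac12+\tfrac14\sigma xg_t),&\text{due},\\[2pt]
(1-q)\,\delta_{(x,d)}+q\,\Lambda_t(\tfrac12-\tfrac14\sigma x),&\text{live}.
\end{cases}
$$

We prescribe the kernel averaged over actions, and make it independent of $\sigma$. Set $\omega_1=1/2$, $\omega_H=1/C$, and $\omega_t=1/8$ otherwise. Define

$$
\bar P_t=
\begin{cases}
\Lambda_t(\omega_t),&\text{due},\\[2pt]
\rho\,U_{t+1}+(1-\rho)\,\Lambda_t\Big(\dfrac{\omega_t-\rho/2}{1-\rho}\Big),&\text{live},
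\end{cases}
\qquad
P_t^{\rm miss}=\frac{C\bar P_t-P_t^{\rm hit}}{C-1}.
$$

There are no live states at time $T$, and hence none at time $H$.

**Lemma A.4 (Validity and values).** *These kernels are probability laws. In each model, $Q^*$ depends only on the time, the label, and whether the action is a hit. At an initial lock state,*

$$
\sigma\big(Q^*(\mathrm{hit})-Q^*(\mathrm{miss})\big)\ge1/8.
$$

*Any policy that chooses $a_H$ without seeing $s_H$ has expected return $1/C$, from every earlier state and action.*

*Proof.* It suffices for validity to check $C\bar P_t\ge P_t^{\rm hit}$. From a live state, $C\bar P_t$ gives each lock state at time $t+1$ mass at least $C\rho/(16H)=1$. These states include $(x,d)$, because $D$ is nondecreasing. For $t<H$, the kernel $\bar P_t$ gives each outcome probability at least $1/10\ge1/C$. For $t=H$, the kernel $C\bar P_H$ gives the outcomes masses $1$ and $C-1$.

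We show by backward induction that

$$
Q^*(\mathrm{hit})=\tfrac12+\tfrac14\sigma xg_t,\qquad
Q^*(\mathrm{miss})=\frac{C\omega_t-Q^*(\mathrm{hit})}{C-1},
$$

and that hitting is optimal for $t\ge2$.

The first formula holds by definition at due states. At live states it follows from $g_t=(1-q)g_{t+1}-q$. Since $U_{t+1}$ has mean optimal value $1/2$, the kernel $\bar P_t$ has mean optimal value $\omega_t$ from both kinds of state. This gives the second formula. For $t\ge2$, we get $Q^*(\mathrm{miss})<1/4\le Q^*(\mathrm{hit})$, which completes the induction.

At $t=1$, the difference of the two values is $\sigma g_1C/(4(C-1))$, as required. The other latent states are their own labels, so nothing more is needed for them.

Finally, an action chosen without seeing the last key is a hit with probability $1/C$. From every latent state at time $H$, it then reaches $\oplus$ with probability $1/C$. ∎

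**Lemma A.5 (Coverage).** *Under every policy, each latent state has probability at most $C$ times its behavior probability. Moreover, $\mu_t(\mathrm{lock})\le2\lambda^{\ell(t)}$ for $t\le T$.*

*Proof.* Say that an *entry* occurs at time $t$ if $z_t$ is a lock state that is initial, came from $R$, or followed a miss. We show by induction that, under every policy, an entry at time $t$ has probability at most $2\lambda^{\ell(t)}$. This is clear for $t=1$.

Let $t\ge2$ and $\ell=\ell(t)\geq 1$. Hits preserve deadlines. So an episode that is live at time $t-1$ had its last entry at a time $t'$ with $D(t')\ge t>t_{\ell-1}$. This forces $\ell(t')\ge\ell-1$. Summing over $t'$ gives

$$
\Pr(z_{t-1}\text{ is live})\le2H\lambda^{\ell-1}. \tag{4}
$$

A miss from a live state reaches a lock state with probability at most $2\rho$. A miss from a due state never does. Thus an entry at time $t$ has probability at most

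$$
\lambda^\ell+4\rho H\lambda^{\ell-1}=2\lambda^\ell,
$$

which completes the induction.

The argument for (4) also gives $\Pr(z_t\text{ is a lock state})\le2H\lambda^{\ell-1}$. Under behavior, the reservoir alone gives each lock state mass at least $\lambda^\ell/(16H)$. The ratio is at most $32H^2/\lambda=C/2$.

Each outcome has behavior mass at least $1/(16H)\ge1/C$ at times $2,\dots,H$. The initial law and the mass of $R$ do not depend on the policy. This proves the first claim.

Under behavior, locks move by $\bar P$. So for $t\ge2$, (4) gives

$$
\mu_t(\mathrm{lock})=\lambda^\ell+\rho\,\mu_{t-1}(\mathrm{live})\le2\lambda^\ell.
$$

For $t=1$, the lock mass is $1/2$. ∎

The *reduced record* under a mask $O$ consists of $r_H$ and, for each $t\in O$, the label and the hit indicator. Given the reduced record, the actions and the recorded keys have a law that does not depend on $\sigma$. In particular, at an unrecorded time the action is independent of the hit indicator.

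**Lemma A.6 (Indistinguishability).** *If $O$ contains no $w+2$ consecutive times, the two laws of the reduced record are within total variation distance $2H\lambda^K$.*

*Proof.* At a time $u\notin O$, a lock state moves by $\bar P_u$. At such a time, $\oplus$ and $\ominus$ also have the same averaged kernel. At a time $u\in O$, the joint law of the hit indicator and the next state, from a lock state, is

$$
\delta_{\rm miss}\otimes\bar P_u+\frac1C(\delta_{\rm hit}-\delta_{\rm miss})\otimes P_u^{\rm hit}. \tag{5}
$$

*Step 1: Tracking the deadline.* Let $o$ range over the reduced records of the times before $u$, and define

$$
\phi_u^{o,x}(d)=\Pr\big(o,\ z_u=(x,d)\big).
$$

These measures do not depend on $\sigma$, since only transitions into outcomes do, and outcomes never return to locks. The laws $G_{u,D}$, for $u\le D\le D(u)$, form a triangular basis. We may therefore write

$$
\phi_u^{o,x}=\sum_Dc_D^{o,x}\,G_{u,D},\qquad S_u(D)=\sum_{o,x}|c_D^{o,x}|,
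$$

with coefficients equal to zero outside that range. By Lemma A.3, the lock-to-lock part of a hit sends $G_{u,u}$ to zero. For $D>u$, it sends $G_{u,D}$ to $(1-q)(1-\theta_u)G_{u+1,D}$.

Each measure $\phi_{u+1}^{o',x'}$ is a sum of at most two terms:

- a nonnegative multiple of $G_{u+1,D(u+1)}$, coming from the reservoir or from $\bar P_u$;
- only if $u\in O$, a term $\pm1/C$ times the image of one $\phi_u^{o,x}$ under a hit.

By (5), each image occurs twice, once with each sign. The nonnegative multiples therefore have total mass $\mu_{u+1}(\mathrm{lock})$. Lemma A.5 now gives, for $D\ge u+1$,

$$
S_{u+1}(D)\le2\lambda^{\ell(u+1)}\,\mathbb 1[D=D(u+1)]+\frac2C\,\mathbb 1[u\in O]\,S_u(D).
$$

Also $S_1(D)\le\mathbb 1[D=D(1)]$. Unrolling the recursion,

$$
S_u(u)\le\sum_{\substack{t:\ D(t)=u\\ \{t,\dots,u-1\}\subseteq O}}2\lambda^{\ell(t)}\Big(\frac2C\Big)^{u-t}. \tag{6}
$$

*Step 2: Changing the model one step at a time.* Interpolate between the two models by switching their kernels at one step $u\le T$ at a time. If $u\notin O$, the switch has no effect, because $\bar P_u$ does not depend on $\sigma$.

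If $u\in O$, then (5) shows that the switch changes the measure attached to $(o,x)$ by

$$
\pm\frac{\phi_u^{o,x}[b_u]}{2C(1-v_{u+1})}\,
(\delta_{\rm hit}-\delta_{\rm miss})\otimes(\delta_\oplus-\delta_\ominus).
$$

By Lemma A.3, $\phi_u^{o,x}[b_u]=g_uc_u^{o,x}$. The total variation of the whole change is thus at most $(2/C)S_u(u)$. Later kernels cannot increase it.

If $u<H$ and $u+1\notin O$, the change disappears entirely. In that case the outcome at time $u+1$ is unrecorded, and both outcomes have the same future law.

*Step 3: Using the run length.* By (6) and Step 2, the distance between the two laws is at most

$$
\sum_t2\lambda^{\ell(t)}\Big(\frac2C\Big)^{D(t)-t+1}.
$$

The sum is over those $t$ for which $\{t,\dots,D(t)\}\subseteq O$ and either $D(t)+1\in O$ or $D(t)=H$. Write $\ell=\ell(t)$. We claim that $k_\ell=K-1-\ell$ in both cases.

- If $D(t)+1\in O$, then $O$ contains $k_\ell+2$ consecutive times. Hence $k_\ell<w$, and the claim follows.
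- If $D(t)=H$, then $t_{\ell+1}=T$, so $\ell\ge K-2$. The claim follows because $w\ge1$.

Thus $D(t)-t+1\ge K-\ell$. Since $2/C\le\lambda$, each term is at most $2\lambda^K$. There are at most $H$ terms. ∎

*Proof of Theorem 4.2.* We first turn the latent models into fully observed MDPs. Let $M$ be a large multiple of $H!$. Independently for each $t\le T$, draw a map

$$
\psi_t:[M]\to\{t,\dots,D(t)\}
$$

uniformly among those whose fibers have equal size. A lock state $(x,d)$ displays its time, sign, key, and a fresh uniform *tag* from $\psi_t^{-1}(d)$. Other states display their time, label and key.

For fixed $\psi$, the displayed state determines the latent state, so this is an MDP. Lemma A.5 gives (1), since keys and tags have the same conditional law under every policy. By Lemma A.4, its optimal critic is a function $f_\sigma$ that does not depend on $\psi$. We give the learner $\mathcal F=\{f_{+1},f_{-1}\}$.

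Draw $\sigma$ uniformly and run the learner. Then draw one more initial state, conditioned on being a lock state. Guess $\sigma=+1$ if the learned policy hits there, and $\sigma=-1$ otherwise. The initial state is a lock state with probability $1/2$, and a wrong action there costs at least $1/8$. So the average regret is at least $1/16$ times the error probability of this guess.

The guess uses $n$ records and one extra state. Condition on all their latent states. The probability that two tags at the same time coincide is at most $(n+1)^2H^2/M$. After averaging over $\psi$, the law of the tags at each time is invariant under permutations of $[M]$. Conditioned on being distinct, the tags are therefore uniformly distributed distinct elements, whatever the deadlines are.

By Lemma A.6, the total variation distance between the inputs to the guess under the two values of $\sigma$ is at most

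$$
2Hn\lambda^K+\frac{2(n+1)^2H^2}{M}.
$$

The first term is at most $1/2$ by the assumption on $n$. Choose $M$ so that the second is at most $1/10$. The guess then errs with probability at least $1/5$. Hence some $(\sigma,\psi)$ gives expected regret at least $1/80$.

For $w=0$, use the same construction with $T=D(1)=1$ and $\ell(1)=0$. Lemmas A.4 and A.5 still hold, and no tags are needed. The models differ only at step one. By Step 2 of Lemma A.6, that difference disappears unless both $1$ and $2$ belong to the mask, which is excluded. The records thus have identical laws, and the conclusion holds for every $n$. ∎

### A.3 Proof of Corollary 4.3

The lower bound and the case $w=0$ follow from Theorem 4.2, since $1/80>\varepsilon$.

For the upper bound, use consecutive chunks of lengths $\min(w,K-j)$ for $j=0,1,\dots$, truncated when their total reaches $H$. By (2), it does reach $H$. The format supplies every window that Algorithm 1 needs, and

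$$
N=\max_jC^{j+h_j}\le C^K.
$$

Theorem 4.1 completes the proof. ∎
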